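# 1-Pass Relative-Error $L_p$-Sampling by Unanimous Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $L_p$-sampling theorem of Monemizadeh and Woodruff. Let $p\in[0,2]$, and let $a\in\mathbb Z^n$ be a non-zero vector given by polynomially many insertions and deletions of polynomial size. In one pass, with $\mathrm{poly}(\alpha^{-1}\log n)$ bits of space and update time, our algorithm returns each coordinate $i$ with probability $(1\pm\alpha)|a_i|^p/F_p(a)\pm n^{-C}$, for any constant $C$. Except with probability $n^{-C}$, it also reports $|a_i|^p/F_p(a)$ up to a factor of $1\pm\alpha$.

The algorithm keeps signed sums of a randomly scaled vector, and accepts a coordinate when all the sums agree on its value. It needs no heavy hitters structure, external norm estimator, or pseudorandom generator, and the same algorithm covers $p=0$ and $p=2$. The analysis uses only 4-wise independence and the inequalities of Chebyshev and Chernoff. Our goal is simplicity, and the space bound is weaker than the best known.

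## 1 Introduction

A streaming algorithm reads a long sequence of updates once and remembers only a small summary of them. We work in the *turnstile model*. A vector $a\in\mathbb Z^n$ starts at zero and receives at most $m$ updates $(i,x)$, each adding an integer $x$ with $|x|\le M$ to $a_i$. Throughout, $n\ge 2$ and $m,M\le n^{O(1)}$. Write $F_p(a)=\sum_i|a_i|^p$, where $0^0=0$. The notation $x=(1\pm\alpha)y\pm\delta$ means $|x-y|\le\alpha|y|+\delta$.

An *$L_p$-sampler* should return $i$ with probability close to $|a_i|^p/F_p(a)$. It is *augmented* if it also estimates this ratio for the coordinate it returns. Monemizadeh and Woodruff [15] introduced these notions and showed that small relative error is possible in polylogarithmic space. We reprove their main theorem (Theorem 1.1 of [15]) in the following form.

**THEOREM 1.1.** *Fix a constant $C\ge1$. For every $p\in[0,2]$ and $\alpha\in(0,1)$ there is a 1-pass turnstile algorithm that outputs either FAIL or a tuple $(i,\tilde a,\tilde F,\tilde\pi)$, and has the following properties whenever $a\ne0$.*

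1. *Each $i\in[n]$ is returned with probability $(1\pm\alpha)|a_i|^p/F_p(a)\pm n^{-C}$.*
2. *With probability at least $1-n^{-C}$, the output is a tuple satisfying*
$$\tilde a=(1\pm\alpha)a_i,\qquad \tilde F=(1\pm\alpha)F_p(a),\qquad \tilde\pi=(1\pm\alpha)\frac{|a_i|^p}{F_p(a)}.$$

*The space in bits (including all randomness), the update time, and the reporting time are $\mathrm{poly}(\alpha^{-1}\log n)$, for a polynomial that does not depend on $p$.*

The proof in [15] partitions the coordinates into level sets and injects artificial coordinates. It then combines subsampling, heavy hitters, norm estimation and min-wise hashing. Andoni, Krauthgamer and Onak [2] found a much simpler route for $p\in[1,2]$, related to priority sampling [10]. They divide $a_i$ by the $(1/p)$-th power of a uniform random number, and use CountSketch [5] to find a coordinate that crosses a threshold.

Jowhari, Sağlam and Tardos [12] sharpened this method and extended it to $p\in(0,2)$. These two are the simplest earlier proofs we know, and the closest to ours. The proof in [12] uses the tail guarantee of CountSketch, the $L_p$-estimator of [13], a further $L_2$-sketch to test the CountSketch error, and concentration for $k$-wise independent variables. For $p=0$ it switches to an algorithm based on sparse recovery and Nisan's generator. The later perfect samplers [11, 17, 18] remove the relative error altogether, at the price of duplicating coordinates or simulating the duplicates.

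We keep the random scaling of [2] and dispense with all of these subroutines. Two observations make this possible.

- A few independent signed sums bracket each coordinate between their smallest and largest estimates, *however large the noise is*. If the estimates agree, they are therefore correct.
- This test does not refer to the threshold. We can choose the threshold after the stream ends, as an order statistic of the sampler's own trials. The same order statistic estimates $F_p(a)$.

Our space bound is $O(\alpha^{-6}\log^6(n/\alpha))$ bits, so [2, 12] remain preferable when the exponents matter.

The individual ingredients have earlier sources. The scaling, its harmonic-sum bound, and taking the first successful trial come from [2]. Bounding the noise conditionally on one scaling factor follows [12]. The counters are those of Alon, Matias and Szegedy [1], read as in [5]. Our test is close to the sign-alignment estimator of Cohen *et al.* [6], and we locate a coordinate by bit tests as in [8]. Lemma 3.1 applies the fourth moment method [4]; a sharp form of the one-sided inequality in it appears in [14]. Estimating a total by an order statistic is familiar from [3, 10], and Munteanu and Omlor [16] also obtain thresholds from quantiles of their own sketch. Approximating $p=0$ by a small positive $p$ is due to Cormode *et al.* [7].

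## 2 Applications

Any application that uses the sampler of [15] as a black box can use ours. We mention two direct consequences, both for $a\neq 0$.

**2.1 Weighted Sampling with Deletions:** The case $p=1$ gives the relative-error forward sampler with which [15] answered a question of Cormode, Muthukrishnan and Rozenbaum [9]. The case $p=0$ gives a nearly uniform element of the support of $a$.

**2.2 Moment Estimation:** The output $\tilde F$ approximates $F_p(a)$ within a factor of $1\pm\alpha$, with probability at least $1-n^{-C}$. Thus estimation of $F_p$ for $p\in[0,2]$ is a consequence of our proof, whereas in [12, 15] it is a subroutine.

## 3 1-Pass $L_p$-Sampler

**3.1 Proof Overview.** A *trial* scales $a$ to a random vector $z$ for which $\Pr[|z_i|\ge t]\approx|a_i|^p/t^p$. It stores logarithmically many sums $y_r=\sum_j\sigma_r(j)z_j$ with random signs. Each $\sigma_r(i)y_r$ equals $z_i$ plus noise. The trial reports $i$ if these estimates nearly coincide, and its *score* is then about $|z_i|$.

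Each noise term is either identically zero or takes each sign with constant probability. So $z_i$ almost always lies between two of its estimates, and false reports are negligible (Lemma 3.1). Conversely, if $t^p$ is well above $F_p(a)$, the noise is usually much smaller than $t$, even given that $|z_i|$ is large (Lemma 3.2). Hence a trial reports $i$ with score at least $t$ with probability about $|a_i|^p/t^p$ (Lemma 3.3). One batch of trials finds a suitable $t$, and a second batch supplies the sample.

**3.2 The Complete Proof.** For now assume that $p\in(0,2]$ and that powers can be computed exactly. Section 3.2.1 removes both assumptions. Put $w_i=|a_i|^p$ and $F=\sum_iw_i>0$.

Let $\varepsilon\le1/20$ be the reciprocal of an integer; in the end $\varepsilon$ will be a small constant multiple of $\alpha$. Let $b$ be the least positive integer with $2^b\ge1200\,b^3\varepsilon^{-5}n^C$, so that $b=O(\log(n/\varepsilon))$. Set
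$$N=2^b,\qquad L=22b,\qquad K=100b^2/\varepsilon^3,\qquad k=3b/\varepsilon^2,\qquad R=2Kk.$$
Then $N\ge2Rn^C$. We write $\mathrm{bit}_h(j)$ for the $h$-th of the $b$ binary digits of $j\in[n]$.

> **Trial**
>
> 1. Choose pairwise independent uniform $u_1,\dots,u_n\in[N]$. Put $s_j=\lfloor(N/u_j)^{1/p}\rfloor$ and $z_j=s_ja_j$.
> 2. Choose 4-wise independent uniform sign functions $\sigma_0,\dots,\sigma_L:[n]\to\{-1,1\}$, independently of each other and of $u$. For $h\in[b]$, put $\sigma_{L+h}(j)=\sigma_0(j)(-1)^{\mathrm{bit}_h(j)}$.
> 3. For $0\le r\le L+b$, maintain $y_r=\sum_j\sigma_r(j)z_j$, by adding $\sigma_r(j)s_jx$ on update $(j,x)$.
> 4. At the end of the stream, write $v_r(i)=\sigma_r(i)y_r$. Call $i\in[n]$ *confirmed* if
> $$|v_r(i)-v_0(i)|<\varepsilon|y_0|\quad\text{for all }r.$$
> If some $i$ is confirmed, report $I=i$ and $\tilde a=v_0(i)/s_i$, with score $Y=|y_0|$. Otherwise report nothing, with score $Y=0$.

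If $i$ is confirmed, all the $v_r(i)$ are non-zero and have the same sign. In particular,
$$0<v_0(i)v_{L+h}(i)=(-1)^{\mathrm{bit}_h(i)}\,y_0y_{L+h}.$$
So the signs of the counters spell out the digits of $i$. At most one coordinate is confirmed, and step 4 has only one candidate to check.

Fix a coordinate $i$, and denote the noise in its $r$-th estimate by
$$X_r=v_r(i)-z_i=\sigma_r(i)\sum_{j\ne i}\sigma_r(j)z_j .$$
Put $V=\sum_{j\ne i}z_j^2$. Every $\sigma_r$, including the last $b$, is 4-wise independent. Expanding the powers therefore gives
$$\mathbf E[X_r\mid u]=0,\qquad \mathbf E[X_r^2\mid u]=V,\qquad \mathbf E[X_r^4\mid u]=3V^2-2\sum_{j\ne i}z_j^4\le3V^2.\tag{3.1}$$

**LEMMA 3.1.** *Except with probability $1/N$, a trial either reports nothing or satisfies $|v_0(I)-z_I|<\varepsilon|y_0|$. The latter inequality is equivalent to $|\tilde a-a_I|<\varepsilon|\tilde a|$.*

*Proof.* Fix $u$ and $i$. We bound the probability that $z_i$ lies outside $[\min_rv_r(i),\max_rv_r(i)]$. If $V=0$, this cannot happen. Otherwise consider
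$$g(x)=x(4-x)(x+2)^2=16x+12x^2-x^4.$$
This polynomial is at most $0$ outside $(0,4)$, and at most $4\cdot36=144$ inside. By (3.1),
$$144\Pr[X_r>0]\ge\mathbf E\big[g(X_r/\sqrt V)\big]\ge12-3=9.$$
So $\Pr[X_r>0]\ge1/16$, and the same argument applies to $-X_r$. Since $X_1,\dots,X_L$ are independent given $u$, they are all negative or all positive with probability at most $2(15/16)^L\le2/N^2$. Here we used $(15/16)^{11}<1/2$.

By a union bound, except with probability $2n/N^2\le1/N$, every $z_i$ lies between two of its estimates. If $i$ is confirmed, both estimates are at distance less than $\varepsilon|y_0|$ from $v_0(i)$, and hence so is $z_i$. Dividing by $s_i\geq 1$ gives the equivalent form. ♣

**LEMMA 3.2.** *For all $i$ and $r$, all $x>0$, and every value of $u_i$,*
$$\Pr[\,|X_r|\ge x\mid u_i\,]\le bF/x^p.$$

*Proof.* Since $p\le2$, we have $\min(1,c^2)\le|c|^p$ for all real $c$. Chebyshev's inequality gives
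$$\Pr[\,|X_r|\ge x\mid u\,]\le\min\Big(1,\frac V{x^2}\Big)\le\sum_{j\ne i}\min\Big(1,\frac{z_j^2}{x^2}\Big)\le\sum_{j\ne i}\frac{|z_j|^p}{x^p}.$$
Now $|z_j|^p\le w_jN/u_j$. For $j\neq i$, pairwise independence gives $\mathbf E[N/u_j\mid u_i]=\sum_{\ell=1}^N1/\ell\le b$. Averaging over $u$ given $u_i$ proves the lemma. ♣

**LEMMA 3.3.** *If $t^p\ge KF$, then for every $i$,*
$$\Pr[I=i,\ Y\ge t]=(1\pm5\varepsilon)\frac{w_i}{t^p}\pm\frac1N.$$

*Proof.* For the upper bound, suppose that $I=i$ and $Y\ge t$. Outside the exceptional event of Lemma 3.1, we have $|z_i|>(1-\varepsilon)t$. This forces $u_i\le Nw_i/((1-\varepsilon)t)^p$, which has probability at most $(1-\varepsilon)^{-2}w_i/t^p\le(1+5\varepsilon)w_i/t^p$.

For the lower bound, define two events:

- $\mathcal E$: $\;u_i\le Nw_i/((1+2\varepsilon)t)^p$.
- $\mathcal G$: $\;|X_r|<\varepsilon t/2$ for all $r$.

Since $w_i\le t^p$ and $(1+2\varepsilon)^{-p}\ge1-4\varepsilon$, we have $\Pr[\mathcal E]\ge(1-4\varepsilon)w_i/t^p-1/N$. There are at most $24b$ counters, so by Lemma 3.2, for every value of $u_i$,
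$$\Pr[\neg\mathcal G\mid u_i]\le24b\cdot\frac{bF}{(\varepsilon t/2)^p}\le\frac{96b^2}{\varepsilon^2K}\le\varepsilon .$$
As $\mathcal E$ depends only on $u_i$, it follows that
$$\Pr[\mathcal E\wedge\mathcal G]\ge(1-\varepsilon)\Pr[\mathcal E]\ge(1-5\varepsilon)w_i/t^p-1/N.$$

Suppose both events occur. We have $|a_i|\le\varepsilon t$, because $w_i\le t^p/K\le(\varepsilon t)^p$. Hence, by $\mathcal E$,
$$|z_i|\ge|a_i|(N/u_i)^{1/p}-|a_i|\ge(1+\varepsilon)t.$$
By $\mathcal G$, we get $|y_0|=|z_i+X_0|>t$, and for every $r$,
$$|v_r(i)-v_0(i)|=|X_r-X_0|<\varepsilon t<\varepsilon|y_0|.$$
So $i$ is confirmed, and the score exceeds $t$. ♣

Sum Lemma 3.3 over $i$, and note that $n/N\le1/(2R)\le\varepsilon/(3K)$. This yields
$$\Pr[Y\ge t]=(1\pm6\varepsilon)\frac F{t^p}\qquad\text{whenever }KF\le t^p\le3KF.\tag{3.2}$$
We can now state the sampler.

> **$L_p$-Sampler**
>
> 1. Run two batches of $R$ trials in parallel, with all trials independent.
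> 2. Let $\tau$ be the $k$-th largest score in the first batch. If $\tau=0$, output FAIL. Otherwise put $\tilde F=\tau^p/(2K)$.
> 3. Take the first trial of the second batch whose score is at least $\tau$, and output $(I,\ \tilde a,\ \tilde F,\ |\tilde a|^p/\tilde F)$. If there is none, output FAIL.

We use the Chernoff bound in the following form, for a binomial variable $B$ and $\varepsilon\le 1/2$. If $\mathbf E[B]\le(1-\varepsilon)k$, then $\Pr[B\ge k]\le e^{-\varepsilon^2k/3}$. If $\mathbf E[B]\ge(1+\varepsilon)k$, then $\Pr[B<k]\le e^{-\varepsilon^2k/3}$. For our choice of $k$, this bound is $e^{-b}\le1/N$.

**LEMMA 3.4.** *With probability at least $1-2/N$, we have $\tau^p=(1\pm10\varepsilon)\,2KF$.*

*Proof.* Define $t_+$ and $t_-$ by $t_+^p=2KF(1+10\varepsilon)$ and $t_-^p=2KF(1-10\varepsilon)$. Both satisfy the hypothesis of (3.2). Let $B_+$ and $B_-$ count the scores in the first batch that are at least $t_+$ and $t_-$, respectively. Since $R=2Kk$,
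$$\mathbf E[B_+]\le\frac{1+6\varepsilon}{1+10\varepsilon}\,k\le(1-\varepsilon)k,\qquad \mathbf E[B_-]\ge\frac{1-6\varepsilon}{1-10\varepsilon}\,k\ge(1+\varepsilon)k.$$
So $B_+<k\le B_-$ except with probability $2/N$, and then $t_-\le\tau<t_+$. ♣

**THEOREM 3.1.** *For $p\in(0,2]$ and $a\neq0$, $L_p$-Sampler has properties 1 and 2 of Theorem 1.1 with $O(\varepsilon)$ in place of $\alpha$. The implied constant is absolute.*

*Proof.* Condition on a first batch for which the conclusion of Lemma 3.4 holds. Then $\tilde F=(1\pm10\varepsilon)F$, and $\tau$ is a fixed number with $KF\le\tau^p\le3KF$. By (3.2), the trials of the second batch reach score $\tau$ independently, each with probability
$$\rho=(1\pm6\varepsilon)F/\tau^p\ge1/(5K).$$
So FAIL has probability at most $e^{-\rho R}\le e^{-2k/5}\le1/N$.

Given that some trial reaches $\tau$, the first one to do so is distributed as a single trial conditioned on $Y\ge\tau$. By Lemma 3.3, it reports $i$ with probability
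$$\frac{\Pr[I=i,\ Y\ge\tau]}{\rho}=(1\pm16\varepsilon)\frac{w_i}F\pm\frac{5K}N.$$
We have excluded events of total probability at most $3/N$. Since $(5K+3)/N\le n^{-C}$, property 1 follows.

For property 2, also exclude the exceptional event of Lemma 3.1 for each trial of the second batch. The total excluded probability is at most $(R+3)/N\le n^{-C}$. In the remaining case the algorithm outputs a tuple with $\tilde a=(1\pm2\varepsilon)a_I$ and $\tilde F=(1\pm10\varepsilon)F$. As $p\le2$, this gives $|\tilde a|^p/\tilde F=(1\pm O(\varepsilon))w_I/F$. ♣

**3.2.1 The Case $p=0$ and Finite Precision.** Rounding the exponent settles both matters.

*Proof of Theorem 1.1.* Given $p\in[0,2]$, put
$$Q=\lceil\varepsilon^{-1}\ln(2mM)\rceil,\qquad P=\max(1,\lceil pQ\rceil),\qquad p'=P/Q.$$
Then $p'\in(0,2]$ and $0\le p'-p\le1/Q$. A non-zero coordinate has $1\le|a_i|\le mM$, so
$$|a_i|^p\le|a_i|^{p'}\le e^\varepsilon|a_i|^p.$$
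These inequalities also hold when $a_i=0$. Replacing $p$ by $p'$ thus changes the moment, and each target probability, by a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$. We run $L_{p'}$-Sampler.

All sampling decisions now use exact integer arithmetic. The factor $s_j$ is the largest integer $s\le N^Q$ with $s^Pu_j^Q\le N^Q$, and binary search finds it using integers of $O(bQ^2)$ bits. The reported values $\tilde F$ and $\tilde\pi$ are rational multiples of $Q$-th roots of rationals. We compute them to a factor of $1\pm\varepsilon$, also by binary search. By Theorem 3.1, taking $\varepsilon$ to be a sufficiently small constant multiple of $\alpha$ gives properties 1 and 2.

It remains to count resources. A uniformly random polynomial of degree at most 3 over $\mathrm{GF}(2^b)$ has 4-wise independent uniform values and takes $4b$ bits to store. One such polynomial supplies $u$, and one output bit of another supplies each of $\sigma_0,\dots,\sigma_L$. A trial therefore stores $O(b^2)$ random bits. It also stores $O(b)$ counters, each of absolute value at most $mMN^Q$ and hence of $O(bQ)$ bits. Since $Q=O(b/\varepsilon)$, the total space is
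$$O(Rb^2Q)=O(b^6/\varepsilon^6)=O(\alpha^{-6}\log^6(n/\alpha)).$$
An update evaluates the hash functions, computes one scaling factor per trial, and changes each counter once. Reporting checks one candidate per trial, selects $\tau$, and computes the output values. Both take $\mathrm{poly}(\alpha^{-1}\log n)$ time. ♣

## References

[1] N. Alon, Y. Matias, and M. Szegedy, *The space complexity of approximating the frequency moments*, In STOC, 1996.

[2] A. Andoni, R. Krauthgamer, and K. Onak, *Streaming algorithms via precision sampling*, In FOCS, 2011. arXiv:1011.1263.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan, *Counting distinct elements in a data stream*, In RANDOM, 2002.

[4] B. Berger, *The fourth moment method*, SIAM J. Comput., 26(4):1188–1207, 1997.

[5] M. Charikar, K. Chen, and M. Farach-Colton, *Finding frequent items in data streams*, Theor. Comput. Sci., 312(1):3–15, 2004.

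[6] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, M. Shechner, and U. Stemmer, *On the robustness of CountSketch to adaptive inputs*, arXiv:2202.13736, 2022.

[7] G. Cormode, M. Datar, P. Indyk, and S. Muthukrishnan, *Comparing data streams using Hamming norms (how to zero in)*, In VLDB, 2002.

[8] G. Cormode and S. Muthukrishnan, *What's hot and what's not: tracking most frequent items dynamically*, In PODS, 2003.

[9] G. Cormode, S. Muthukrishnan, and I. Rozenbaum, *Summarizing and mining inverse distributions on data streams via dynamic inverse sampling*, In VLDB, 2005.

[10] N. Duffield, C. Lund, and M. Thorup, *Priority sampling for estimation of arbitrary subset sums*, J. ACM, 54(6), 2007.

[11] R. Jayaram and D. P. Woodruff, *Perfect $L_p$ sampling in a data stream*, In FOCS, 2018. arXiv:1808.05497.

[12] H. Jowhari, M. Sağlam, and G. Tardos, *Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems*, In PODS, 2011. arXiv:1012.4889.

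[13] D. M. Kane, J. Nelson, and D. P. Woodruff, *On the exact space complexity of sketching and streaming small norms*, In SODA, 2010.

[14] F. D. Lesley and V. I. Rotar, *Some remarks on lower bounds of Chebyshev's type for half-lines*, J. Inequal. Pure Appl. Math., 4(5), Article 96, 2003.

[15] M. Monemizadeh and D. P. Woodruff, *1-pass relative-error $L_p$-sampling with applications*, In SODA, 2010.

[16] A. Munteanu and S. Omlor, *Turnstile $\ell_p$ leverage score sampling with applications*, arXiv:2406.00339, 2024.

[17] W. Swartworth, D. P. Woodruff, and S. Zhou, *Perfect $L_p$ sampling with polylogarithmic update time*, In FOCS, 2025. arXiv:2512.00632.

[18] D. P. Woodruff and S. Zhou, *Fast perfect $L_2$ sampling*, arXiv:2610.38860, 2026.
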